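\documentclass{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\Xcal}{\mathcal{X}}
\newcommand{\Ycal}{\mathcal{Y}}

\title{Neural-Collapse in Contrastive Learning: One Short Proof for Supervised, Hard-Negative, and Unsupervised Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Jiang, Nguyen, Aeron, and Ishwar showed that, for equiprobable classes and any convex non-decreasing loss function, Neural-Collapse (NC) is the optimal geometry in Supervised Contrastive Learning (SCL), Hard-SCL (HSCL), and Unsupervised Contrastive Learning (UCL). We give one self-contained proof, about a page long, of all three results with their conditions for equality. It rests on an identity for independent samples drawn one from each class. The identity gives the lower bound, and it also gives within-class collapse, because independent vectors that sum to zero are constant. Hard negatives are handled by a pointwise inequality in place of the Harris inequality. An appendix proves the same authors' conjecture that the UCL lower bound is non-increasing in the number of classes.
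\end{abstract}

\section{Introduction}

Contrastive Learning (CL) trains a representation so that an anchor sample is better aligned with a positive sample than with each of $k$ negative samples. The negatives may come from the other classes (SCL), from the other classes with a preference for samples near the anchor (HSCL), or from the whole population (UCL).

The main result of Jiang, Nguyen, Aeron, and Ishwar \cite{jiang} is that these three choices have the same optimal geometry. Every class is mapped to one point, and the points form a regular simplex on the unit sphere, also called a simplex Equiangular Tight Frame (ETF). This is the Neural-Collapse geometry that \cite{papyan} observed in classifiers. In \cite{jiang} the supervised case is Theorem~2, its extension to hard negatives goes through Theorem~1, and the unsupervised case is Theorem~3. The purpose of this paper is to simplify the proof without weakening any of these conclusions.

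\subsection{Main contributions}

Theorem~\ref{thm:main} below contains Theorems~2 and~3 of \cite{jiang} together with the optimality of NC for HSCL. Like the original proof, ours expands a squared norm and applies Jensen's inequality to the loss function. It removes four other parts of that proof.

\begin{enumerate}
\item \emph{The Harris inequality.} In \cite{jiang}, HSCL is reduced to SCL by comparing the two losses for every representation, using this multivariate correlation inequality. We apply Jensen's inequality directly under the hardened distribution. Only the mean of one inner product then has to be compared (Lemma~\ref{lem:hard}).

\item \emph{The separate proof for UCL.} The original has a second chain of inequalities, with two applications of Jensen's inequality and its own equality analysis. Here one chain, with one application, covers all three settings, and so does one equality analysis.

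\item \emph{The separate argument for within-class collapse.} The original bounds the class means by Jensen's inequality for the squared norm, and later invokes its equality case. We expand the square of a sum of \emph{independent samples} rather than of class means. Zero sum, unit norm, and zero variance are then read off from the identity that gives the bound.

\item \emph{The spectrum of the Gram matrix.} The dimension bound follows from one inner-product computation.
\end{enumerate}

The comparison of losses for an arbitrary representation, Theorem~1 of \cite{jiang}, is thus not needed for NC. We include its classical proof in Appendix~\ref{app:dom}, so that all three theorems of \cite{jiang} are proved here. Appendix~\ref{app:mono} settles a conjecture from \cite{jiang} and shows that the conditional independence assumed for UCL cannot be dropped.

\section{Related work}

\subsection{Supervised Contrastive Learning}

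The optimality of the simplex for the empirical supervised contrastive loss is due to \cite{graf}. Other losses of log-sum-exponential type are treated in \cite{luthra,koromilas}. The framework of \cite{jiang} is extended to imbalanced classes in \cite{nguyen}, through a convex program over Gram matrices. For general loss and hardening functions, the proof in \cite{jiang} is the simplest earlier one that we know, and it is the closest to ours. From it we keep the bound of one on the anchor-positive inner product, and the idea of conditioning on which negatives share the anchor's class.

Hardening by exponential tilting was proposed in \cite{robinson}. The centering trick in Lemma~\ref{lem:hard} is a standard way to prove Chebyshev's association inequality (see \cite{blm}) when one factor is linear. Bounding an average inner product by expanding a squared sum is the classical argument for the simplex bound on spherical codes (see \cite{rankin}).

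\subsection{Unsupervised Contrastive Learning}

The latent class model comes from \cite{saunshi}. In that model, \cite{awasthi} proved the optimality of the simplex ETF for unit-sphere representations, assuming disjoint class supports and an additional substitution property of the loss. That proof collapses the classes one at a time and then averages over permutations of the classes. Neither step is needed here.

Our proof compares two random vectors through a conditional mean. That such a comparison orders the expectations of all convex non-decreasing functions is the easy direction of Strassen's characterization of the increasing convex order \cite{strassen}. It amounts to Jensen's inequality, and we use it only in that form.

\section{Contrastive Learning Framework}

\subsection{Mathematical model}\label{sec:model}

\noindent\textit{Notation:} $k\ge1$, $C\ge2$, $\Ycal:=\{1,\ldots,C\}$, and $\kappa:=\frac{C}{C-1}=1+\frac{1}{C-1}$. Sums over $j\ne\ell$ run over ordered pairs of classes. All functions are measurable.
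\medskip

A representation is a map $f$ from the data space $\Xcal$ to the closed unit ball of $\RR^d$. Class $j$ has distribution $s(\cdot|j)$ and class mean $\mu_j:=\EE_{x\sim s(\cdot|j)}[f(x)]$. The anchor $x$ and the positive $x^+$ have a common label $y$, and the negatives $x_1^-,\ldots,x_k^-$ have labels $y_1^-,\ldots,y_k^-$. Define the \emph{similarities} $u$, the \emph{margins} $t$, and the indicators $b$, all in $\RR^k$, by
\[
u_i:=f(x)^\top f(x_i^-),\qquad t_i:=u_i-f(x)^\top f(x^+),\qquad b_i:=1(y_i^-\ne y).
\]

\begin{definition}[Generalized contrastive loss \cite{jiang}]
Let $\psi:\RR^k\to\RR$ be convex and non-decreasing in each argument. The loss of $f$ is $L(f):=\EE[\psi(t)]$.
\end{definition}

Examples are InfoNCE, $\psi(t)=\log(\alpha+\sum_i e^{t_i})$, and the triplet loss, $\psi(t)=\sum_i\max\{t_i+\alpha,0\}$, with $\alpha>0$. The following sampling distributions are those of Theorems~2 and~3 of \cite{jiang}.
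\medskip

\noindent\textbf{\textit{Supervised CL (SCL):}} The label $y$ is uniform on $\Ycal$. Given $y$, the pair $(x,x^+)$ has an arbitrary joint distribution with both marginals equal to $s(\cdot|y)$. Given $(y,x,x^+)$, the pairs $(y_i^-,x_i^-)$ are IID, with $y_i^-$ uniform on $\Ycal\setminus\{y\}$ and $x_i^-\sim s(\cdot|y_i^-)$.
\medskip

\noindent\textbf{\textit{Unsupervised CL (UCL):}} There are two changes. Each $y_i^-$ is uniform on all of $\Ycal$, and $x,x^+$ are conditionally independent given $y$.

\subsection{Hard-negative sampling}

\begin{definition}[Hardening \cite{jiang}]\label{def:hard}
Let $\eta:\RR^k\to[0,\infty)$ be non-decreasing in each argument, and suppose that $\gamma(x,y):=\EE[\eta(u)\mid x,y]\in(0,\infty)$ under a given sampling distribution. The hardened distribution of the samples and labels is the one with density $\eta(u)/\gamma(x,y)$ relative to the given one.
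\end{definition}

Hardening SCL gives \textbf{\textit{HSCL}}, and hardening UCL gives \textbf{\textit{HUCL}}. The function $\eta$ may vanish on part of its domain and need not be a product. A subscript on $L$ or $\EE$ names the setting where necessary. In SCL and HSCL, $b=(1,\ldots,1)$.

\section{Theoretical results}

\subsection{Hardening does not lower the mean similarity}

\begin{lemma}\label{lem:hard}
For every $f$ and $i$, $\EE_{HSCL}[u_i]\ge\EE_{SCL}[u_i]$.
\end{lemma}

\begin{proof}
Work under SCL conditioned on $(x,y)$, so that $u_1,\ldots,u_k$ are independent. Let $m$ be the mean of $u_i$, and let $u'$ be $u$ with its $i$-th entry replaced by $m$. Since $\eta$ is non-decreasing,
\[
(u_i-m)\,\eta(u)\ \ge\ (u_i-m)\,\eta(u').
\]
The right side has mean zero because $u'$ is independent of $u_i$. Hence $\EE[u_i\eta(u)\mid x,y]\ge m\gamma(x,y)$. Divide by $\gamma(x,y)$ and average over $(x,y)$.
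\end{proof}

\subsection{Lower bound for SCL, HSCL, and UCL losses and Neural-Collapse}

\begin{theorem}[Lower bound and conditions for equality \cite{jiang}]\label{thm:main}
In each of the settings SCL, HSCL, and UCL, every representation $f$ satisfies
\begin{equation}\label{eq:bound}
L(f)\ \ge\ \EE[\psi(-\kappa b)]=
\begin{cases}
\psi(-\kappa,\ldots,-\kappa) & \text{(SCL, HSCL)},\\[4pt]
\displaystyle\frac{1}{C^{k+1}}\sum_{y,y_1^-,\ldots,y_k^-\in\Ycal}\psi\big(-\kappa1(y_1^-\ne y),\ldots,-\kappa1(y_k^-\ne y)\big) & \text{(UCL)}.
\end{cases}
\end{equation}
Equality holds if
\begin{equation}\label{eq:etf}
\mu_j^\top\mu_\ell=-\tfrac{1}{C-1}\qquad\text{for all } j\ne\ell.
\end{equation}
Moreover, \eqref{eq:etf} implies:
\begin{enumerate}
\setlength\itemsep{0pt}
\item[(i)] $\sum_j\mu_j=0$;
\item[(ii)] $\|\mu_j\|=1$ for all $j$;
\item[(iii)] $d\ge C-1$;
\item[(iv)] almost surely, $f(x)=f(x^+)=\mu_y$ and $f(x_i^-)=\mu_{y_i^-}$ for all $i$;
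\item[(v)] the classes are supported on disjoint sets $A_1,\ldots,A_C$, so the label of every anchor, positive, or negative sample is almost surely the index of the set containing it;\footnote{That is, $s(A_j|j)=1$. The sets in the proof contain the usual supports when the $s(\cdot|j)$ are probability mass functions or $f$ is continuous.}
\item[(vi)] $L_{HSCL}(f)=L_{SCL}(f)=\psi(-\kappa,\ldots,-\kappa)$.
\end{enumerate}
If $\psi$ is strictly convex and strictly increasing in each argument, then equality in \eqref{eq:bound}, in any one of the three settings, implies \eqref{eq:etf}.
\end{theorem}

The vector $-\kappa b$ lists the margins of a representation that exhibits NC. The proof shows that, on average given $b$, no representation has smaller margins.

\begin{proof}
\textit{One sample from each class.} Let $\Delta$ be the average of $\mu_j^\top\mu_\ell+\frac1{C-1}$ over $j\ne\ell$. Draw $x_j\sim s(\cdot|j)$ independently for $j\in\Ycal$, and put $z_j:=f(x_j)$. Since $\EE[z_j^\top z_\ell]=\mu_j^\top\mu_\ell$ for $j\neq\ell$, expanding the square gives
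\begin{equation}\label{eq:identity}
C(C-1)\,\Delta\ =\ \EE\Big\|\sum_j z_j\Big\|^2+\sum_j\EE\big[1-\|z_j\|^2\big]\ \ge\ 0.
\end{equation}
If $\Delta=0$, then the $z_j$ are almost surely unit vectors with sum zero. Taking the conditional mean of this sum given $z_j$ shows that $z_j$ equals the constant $-\sum_{\ell\ne j}\mu_\ell$, so $z_j=\mu_j$ almost surely. Hardening preserves almost-sure statements. Therefore, in all three settings,
\begin{equation}\label{eq:collapse}
\Delta=0\quad\Longrightarrow\quad\text{(i), (ii), (iv), and } t_i=\mu_y^\top\mu_{y_i^-}-1\text{ almost surely for all } i.
\end{equation}

\smallskip
\noindent\textit{Lower bound.} We claim that for every $i$,
\begin{equation}\label{eq:mean}
\EE[t_i\mid b]\ \ge\ (\Delta-\kappa)\,b_i.
\end{equation}
The case $b_i=0$ occurs only in UCL. There $x,x^+,x_i^-$ are IID given the labels, so both sides vanish. Let $b_i=1$. In SCL and UCL, renaming the classes changes neither $b$ nor the distribution of the labels, so given $b$ the pair $(y,y_i^-)$ is uniform over pairs of distinct classes. As $x$ and $x_i^-$ are independent given the labels, $\EE[u_i\mid b]=\Delta-\frac1{C-1}$. In HSCL, where $b$ is constant, this mean is at least as large by Lemma~\ref{lem:hard}. Now \eqref{eq:mean} follows from $t_i\ge u_i-1$.

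By Jensen's inequality, and then by monotonicity with \eqref{eq:mean} and \eqref{eq:identity},
\begin{equation}\label{eq:chain}
\EE[\psi(t)]\ \ge\ \EE\big[\psi(\EE[t\mid b])\big]\ \ge\ \EE\big[\psi((\Delta-\kappa)b)\big]\ \ge\ \EE[\psi(-\kappa b)].
\end{equation}

\smallskip
\noindent\textit{Sufficiency of \eqref{eq:etf} and its consequences.} Under \eqref{eq:etf} we have $\Delta=0$, so \eqref{eq:collapse} gives (i), (ii), (iv), and $t=-\kappa b$ almost surely. This yields equality in \eqref{eq:bound}, and hence (vi). For $j,\ell<C$ we have $(\mu_j-\mu_C)^\top\mu_\ell=\kappa\,1(j=\ell)$, so $\mu_1,\ldots,\mu_{C-1}$ are linearly independent, which gives (iii). The means are distinct, so the sets $A_j:=f^{-1}(\{\mu_j\})$ give (v).

\smallskip
\noindent\textit{Necessity of \eqref{eq:etf}.} Let $\psi$ be strictly convex and strictly increasing, and suppose that equality holds throughout \eqref{eq:chain}. The first two equalities force $t=\EE[t\mid b]=(\Delta-\kappa)b$ almost surely. The third forces $\Delta=0$, since $b\ne0$ with positive probability. Thus \eqref{eq:collapse} applies.

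Fix $j$, and let $\ell\ne j$ maximize $\mu_j^\top\mu_\ell$. The event $\{y=j,\ y_1^-=\cdots=y_k^-=\ell\}$ has positive probability in SCL and UCL. The same is true in HSCL: by (iv), $\eta(u)$ takes its largest value given $y=j$ on this event, so the density $\eta(u)/\gamma(x,y)$ is at least one there. On this event, $t_1=-\kappa$ reads $\mu_j^\top\mu_\ell=-\frac1{C-1}$. Since $j$ was arbitrary and $\ell$ was a maximizer, none of the terms averaged in $\Delta$ is positive. Their average is zero, so all of them vanish, which is \eqref{eq:etf}.
\end{proof}

\begin{remark}
Suppose that $d\ge C-1$ and the classes are supported on disjoint sets. Sending these sets to the vertices of a regular simplex inscribed in the unit sphere and centered at the origin gives \eqref{eq:etf}. The bound is then the minimum over both unit-ball and unit-sphere representations.
\end{remark}

\subsection{Empirical and batched empirical losses}

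The class distributions are arbitrary, so Theorem~\ref{thm:main} covers empirical losses on balanced datasets. For SCL, \eqref{eq:mean} uses only the distribution of each pair $(x,x_i^-)$. The lower bound therefore holds for any batching scheme in which these pairs, pooled over the batches, are distributed as in Sec.~\ref{sec:model}.

The batching argument in \cite[Sec.~4.3]{jiang} also relies on this property, and some such hypothesis is needed. Take $C=4$, with classes $1,2$ in one batch and classes $3,4$ in another. Mapping the odd classes to a unit vector and the even classes to its negative makes every within-batch margin $-2$, which is below $-\kappa=-4/3$.

\section{Conclusion and open questions}

The optimality of NC in SCL, HSCL, and UCL follows from the identity \eqref{eq:identity}, the bound \eqref{eq:mean} on mean margins, and one use of Jensen's inequality. The argument does not extend to HUCL, where hardening makes the distribution of $b$ depend on $f$. The problem of finding a tight lower bound for HUCL, posed in \cite{jiang}, is not resolved here.

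\appendix

\section{Monotonicity of the UCL loss lower bound}\label{app:mono}

Write $B_C$ for the UCL bound in \eqref{eq:bound}. Appendix~A of \cite{jiang} proves $B_C\ge B_{C+1}$ for $k=1$ and conjectures it for all $k$. The weights used there can be applied to each coordinate independently.

\begin{theorem}\label{thm:mono}
For all $k\ge1$ and $C\ge2$, $B_C\ge B_{C+1}$. The inequality is strict if $\psi$ is strictly convex.
\end{theorem}

\begin{proof}
For $0<p<1$, let $v_p\in\RR^k$ have IID entries equal to $1/p$ with probability $p$ and to $0$ otherwise. These entries have mean one, and $B_C=\EE[\psi(-v_{(C-1)/C})]$. For independent $v_p$ and $v_q$, the entrywise product $v_p\circ v_q$ is distributed as $v_{pq}$. Take $p=\frac{C}{C+1}$ and $q=1-\frac1{C^2}$, so that $pq=\frac{C-1}{C}$. Jensen's inequality given $v_p$ yields
\[
B_C=\EE[\psi(-v_p\circ v_q)]\ \ge\ \EE[\psi(-v_p)]=B_{C+1}.
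\]
Given any nonzero value of $v_p$ the product is not constant, which gives strictness.
\end{proof}

\begin{remark}[Conditional independence is needed in UCL]
It is asked in \cite{jiang} whether the UCL result holds when $x$ and $x^+$ are dependent given $y$. In general it does not. Let each class be uniform on two points of its own, let $x^+=x$, and let $f$ send the $2C$ points to a simplex ETF in $\RR^{2C-1}$. Then $t_i=-\frac{2C}{2C-1}1(x_i^-\ne x)$, so $L_{UCL}(f)=B_{2C}<B_C$ for every strictly convex $\psi$. Dependent positive pairs are allowed in \cite{nguyen}, but the lower bound there is minimized over unit-norm class means only, which excludes this $f$.
\end{remark}

\section{Hard-negative losses of an arbitrary representation}\label{app:dom}

The next result is not used above. Its proof is the classical proof of the Harris inequality \cite{harris,blm}, and we claim no novelty for it. Here $f$ may be unbounded, $\psi$ need not be convex, and the distributions of the labels and of the positive pair are unrestricted. We require only that, given $y$, the negatives are IID and independent of $(x,x^+)$.

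\begin{theorem}[Theorem~1 of \cite{jiang}]
Let $\psi$ be non-decreasing in each argument. Then $L_{HSCL}(f)\ge L_{SCL}(f)$ and $L_{HUCL}(f)\ge L_{UCL}(f)$ whenever the expectations exist and are finite.
\end{theorem}

\begin{proof}
Condition the unhardened distribution on $(y,x,x^+)$. The entries of $u$ are then independent, and $\psi(t)=g(u)$ for a function $g$ that is non-decreasing in each argument. It suffices to show that $\EE[g\eta]\ge\EE[g]\,\EE[\eta]$. By truncation and dominated convergence we may assume that $g$ and $\eta$ are bounded.

Let $P_i$ denote averaging over $u_i$, and let $u'$ be $u$ with its $i$-th entry replaced by an independent copy. Averaging $(g(u)-g(u'))(\eta(u)-\eta(u'))\ge0$ over both copies gives $P_i(g\eta)\ge(P_ig)(P_i\eta)$. The functions $P_ig$ and $P_i\eta$ are again bounded and non-decreasing in each argument. Applying this inequality for $i=1,\ldots,k$ in turn completes the proof.
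\end{proof}

\begin{thebibliography}{99}

\bibitem{awasthi}
Pranjal Awasthi, Nishanth Dikkala, and Pritish Kamath.
\newblock Do more negative samples necessarily hurt in contrastive learning?
\newblock In {\em International Conference on Machine Learning}, 2022. arXiv:2205.01789.

\bibitem{blm}
St\'ephane Boucheron, G\'abor Lugosi, and Pascal Massart.
\newblock {\em Concentration Inequalities: A Nonasymptotic Theory of Independence}.
\newblock Oxford University Press, 2013.

\bibitem{graf}
Florian Graf, Christoph Hofer, Marc Niethammer, and Roland Kwitt.
\newblock Dissecting supervised contrastive learning.
\newblock In {\em International Conference on Machine Learning}, pages 3821--3830, 2021.

\bibitem{harris}
Theodore~E. Harris.
\newblock A lower bound for the critical probability in a certain percolation process.
\newblock {\em Proceedings of the Cambridge Philosophical Society}, 56:13--20, 1960.

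\bibitem{jiang}
Ruijie Jiang, Thuan Nguyen, Shuchin Aeron, and Prakash Ishwar.
\newblock Hard-negative sampling for contrastive learning: Optimal representation geometry and neural- vs dimensional-collapse.
\newblock {\em Transactions on Machine Learning Research}, 2025. arXiv:2311.05139.

\bibitem{koromilas}
Panagiotis Koromilas, Theodoros Giannakopoulos, Mihalis~A. Nicolaou, and Yannis Panagakis.
\newblock Neural collapse by design: Learning class prototypes on the hypersphere.
\newblock arXiv:2605.20302, 2026.

\bibitem{luthra}
Achleshwar Luthra, Tianbao Yang, and Tomer Galanti.
\newblock Self-supervised contrastive learning is approximately supervised contrastive learning.
\newblock arXiv:2506.04411, 2025.

\bibitem{nguyen}
Thuan Nguyen, Shuchin Aeron, D.~Richard Brown~III, and Prakash Ishwar.
\newblock Optimal representations for generalized contrastive learning with imbalanced datasets.
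\newblock arXiv:2605.11291, 2026.

\bibitem{papyan}
Vardan Papyan, X.~Y. Han, and David~L. Donoho.
\newblock Prevalence of neural collapse during the terminal phase of deep learning training.
\newblock {\em Proceedings of the National Academy of Sciences}, 117(40):24652--24663, 2020.

\bibitem{rankin}
Robert~A. Rankin.
\newblock The closest packing of spherical caps in $n$ dimensions.
\newblock {\em Proceedings of the Glasgow Mathematical Association}, 2:139--144, 1955.

\bibitem{robinson}
Joshua Robinson, Ching-Yao Chuang, Suvrit Sra, and Stefanie Jegelka.
\newblock Contrastive learning with hard negative samples.
\newblock In {\em International Conference on Learning Representations}, 2021.

\bibitem{saunshi}
Nikunj Saunshi, Orestis Plevrakis, Sanjeev Arora, Mikhail Khodak, and Hrishikesh Khandeparkar.
\newblock A theoretical analysis of contrastive unsupervised representation learning.
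\newblock In {\em International Conference on Machine Learning}, pages 5628--5637, 2019.

\bibitem{strassen}
Volker Strassen.
\newblock The existence of probability measures with given marginals.
\newblock {\em Annals of Mathematical Statistics}, 36(2):423--439, 1965.

\end{thebibliography}

\end{document}
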